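# SHAPES OF WEAKLY EFFICIENT SETS IN LINEAR FRACTIONAL VECTOR OPTIMIZATION OVER COMPACT CONVEX SETS: A CLASSIFICATION FOR EVERY ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a closed convex pointed and solid cone $K\subset\mathbb R^m$, $m\ge2$, and consider the problems of minimizing $m$ linear fractional criteria with respect to $K$ over compact convex sets. We determine the shapes, in the sense of Borsuk, of their weakly efficient solution sets. If $K$ is a coordinate orthant, only the shape of a point occurs. For every other cone, exactly the shapes of the nonempty compact subsets of $\mathbb R^{m-1}$ occur. One fractional criterion and $m-1$ linear ones suffice, and the efficient solution set can simultaneously be given the homotopy type of any nonempty compact polyhedron in $\mathbb R^{m-1}$. For semialgebraic or polyhedral data and a cone other than an orthant, this classifies the homotopy types of both solution sets. If the dual cone has an extreme ray without zero coordinates, we also classify the weak frontiers up to homeomorphism.

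**Keywords.** Homotopy type; Linear fractional function; Ordering cone; Shape; Vector optimization.

## 1. Introduction

The topology of the solution sets is one of the oldest topics in the theory of *linear fractional vector optimization problems* (LFVOPs). For the standard ordering cone and a bounded polyhedral constraint set, the weakly efficient solution set $E^w$ is connected by Choo and Atkins [1] (see also Warburton [2]), and the efficient solution set $E$ is connected by Benoist [3] and Yen and Phuong [4]. For unbounded constraint sets, Hoa et al. [5] constructed problems with $m$ criteria and $m$ components. Finiteness of the number of components, and bounds on it, were obtained in [6, 7]. For recent work on convex polynomial criteria, see [8]. In 2022, Huong and Yen [9] introduced LFVOPs with an arbitrary closed convex pointed and solid ordering cone $K$ and an arbitrary closed convex constraint set. They proved that $E^w$ is connected when the constraint set is compact and either $K=\mathbb R^m_+$ or all the criteria are affine. Their Question 3 asks whether this alternative can be dropped.

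We address the problem behind that question: *given $K$, which spaces occur as solution sets?* For compact convex constraint sets and $m\ge 2$, our results are as follows.

- If $K$ is a coordinate orthant, then $E^w$ has the shape of a point. For every other $K$, the shapes of the sets $E^w$ are exactly those of the nonempty compact subsets of $\mathbb R^{m-1}$.

- In the second case, one fractional criterion and $m-1$ linear ones suffice. Moreover, $E$ can be given, independently, the homotopy type of any nonempty compact polyhedron in $\mathbb R^{m-1}$.

- For a semialgebraic cone other than an orthant and semialgebraic constraint sets, the possible pairs of homotopy types of $E$ and $E^w$ are exactly those of two nonempty compact polyhedra in $\mathbb R^{m-1}$. If the cone is polyhedral, polytopes suffice as constraint sets.

- If the dual cone has an extreme ray without zero coordinates, then the images of the sets $E^w$ are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb R^{m-1}$.

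So there is no intermediate behavior. A cone arbitrarily close to $\mathbb R^m_+$, or one that couples only two of the criteria, already allows every shape permitted by the dimension. A negative answer to Question 3 of [9] is the special case of a two-point set. In contrast with [5], the constraint sets are bounded and the number of criteria is fixed.

Our starting point is the classical fact that a ratio of means differs from the mean of the ratios by a covariance term (Hartley and Ross [10]). We use it to show that one denominator can absorb the nonconvexity of a slowly varying family of convex sets moving along a boundary ray of $K$. The other tools are standard theorems on cell-like maps and, for orthants, the variational inequalities of [4, 9].

Section 2 contains preliminaries. Restrictions on the solution sets are proved in Section 3, and Section 4 shows that they are sharp. Section 5 states what remains open.

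## 2. Preliminaries

Throughout, $m\ge2$ and $K\subset\mathbb R^m$ is a closed convex pointed and solid cone. Its positive dual cone is $K^*$, and $\Lambda$ is a compact convex base of $K^*$. An *orthant* is a cone $\{y: s_iy_i\ge0\ \forall i\}$ with $s_i\in\{-1,1\}$. We write $\bar B$ for the closed unit ball of $\mathbb R^{m-1}$, $s_+$ for $\max\{s,0\}$, and $\simeq$ for homotopy equivalence. A *compact polyhedron* is a finite union of polytopes. The space $\mathbb R^0$ is a point.

Let $\Delta\subset\mathbb R^n$ be nonempty, compact and convex, and let
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i}\qquad(i=1,\dots,m)$$
have positive denominators on $\Delta$. With $f=(f_1,\dots,f_m)$, we study the problem
$$\min\nolimits_K\{f(x):x\in\Delta\}.\tag{2.1}$$

**Definition 2.1.** For $Y\subset\mathbb R^m$, put
$$\operatorname{Min}Y=\{y\in Y:(y-K)\cap Y=\{y\}\},\qquad \operatorname{WMin}Y=\{y\in Y:(y-\operatorname{int}K)\cap Y=\emptyset\}.$$
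The *efficient solution set* $E$ and the *weakly efficient solution set* $E^w$ of (2.1) are the preimages in $\Delta$ of $\operatorname{Min}f(\Delta)$ and $\operatorname{WMin}f(\Delta)$. We call $f(E^w)$ the *weak frontier*.

If $Y$ is compact, then $\operatorname{WMin}Y$ is compact and
$$Y\subset\operatorname{Min}Y+K,\tag{2.2}$$
as one sees by minimizing an element of $\operatorname{int}K^*$ over $Y\cap(y-K)$.

For the *shape* of a compact metric space, see [11]. It determines the Čech cohomology and the space of connected components, and it agrees with the homotopy type on compact polyhedra. A proper continuous surjection is *cell-like* if all its fibers have the shape of a point. This holds, in particular, if they are compact and contractible. We need the following facts.

(T1) A cell-like map between finite-dimensional compact metric spaces preserves shape [12].

(T2) A cell-like map between Euclidean neighborhood retracts, such as manifolds or compact semialgebraic sets, is a homotopy equivalence [13].

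(T3) If a metric space $X$ is the union of open sets $O_1,O_2$, and $O_1$ and $O_1\cap O_2$ are contractible, then $X\simeq O_2$ [14].

(T4) Every compact semialgebraic subset of a bounded semialgebraic set $X\subset\mathbb R^d$ lies in a compact semialgebraic deformation retract of $X$ that is homeomorphic to a polyhedron in $\mathbb R^d$. (Triangulate $\bar X$ compatibly with both sets by a complex in $\mathbb R^d$ [15, Theorem 5.43], and keep the closed simplices of the barycentric subdivision that lie in $X$.)

We say that a homotopy of $X$ *pushes $X$ into* $X'\subset X$ if it starts at the identity, keeps $X'$ inside $X'$, and ends with a map into $X'$. In that case $X\simeq X'$.

**Lemma 2.1.** *If $K$ is not an orthant, then there is $\xi\in K^*$ without zero coordinates such that $K\cap\xi^\perp$ is a single ray.*

*Proof.* Suppose that $\partial K^*$ lies in the union of the coordinate hyperplanes. Then each open orthant is contained in $K^*$ or disjoint from it. Since $K^*$ is the closure of its interior, it is a union of orthants. Being pointed, it is a single orthant. Then so is $K$, a contradiction.

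Thus the points without zero coordinates form a nonempty relatively open subset of $\partial K^*$. The boundary points with a unique supporting hyperplane are dense (see [16, Theorem 25.5]). Any such point in this subset will do. □

**Lemma 2.2.** *Let $P\subset\mathbb R^{m-1}$ be a nonempty compact polyhedron. Let $Q=I\times J^{m-2}$, where $I$ is $[0,1]$ or $(0,1]$, and $J$ is $[0,1]$ or $(0,2)$. Then there is a finite set $\mathcal V\subset\mathbb Z^{m-1}$ such that $\mathcal V+Q\simeq P$ and exactly one point of $\mathcal V$ has the smallest first coordinate.*

*Proof.* The polyhedron $P$ is a deformation retract of a compact domain with smooth boundary [17]. So there is a smooth coercive function $g$ with $\{g\le-1\}\simeq P$ and $\nabla g\neq0$ on $\{|g|\le1\}$. Choose $b>0$ with $\max_j|\partial_jg|\ge3b$ on the latter set. Let $\theta:\mathbb R\to[-1,1]$ be smooth, zero on $[-2b,2b]$, and of the same sign as its argument elsewhere. Consider the flow
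$$\dot x_j=-\theta(\partial_jg(x))\qquad(j=1,\dots,m-1).$$
For $h>0$, put $\mathcal V=\{v\in\mathbb Z^{m-1}:g(hv)\le0\}$ and $X=h(\mathcal V+Q)$. If $h$ is small, then $\{g\le-1\}\subset X\subset\{g\le1\}$, and each $\partial_jg$ varies by less than $b$ on every cube $hv+[-3h,3h]^{m-1}$ with $v\in\mathcal V$.

A trajectory starting in $h(v+Q)$ stays in this cube for time $h$. If its $j$th coordinate moves during this time, then $\partial_jg$ has a constant sign $s_j$ on the cube, and the coordinate moves by at most $h$ in the direction $-s_j$. Hence, at each moment, the trajectory lies in a box $h(v'+Q)$, where $v'$ is obtained from $v$ by subtracting $s_je_j$ for some of these indices. Since $g(hv')\le g(hv)$, we have $v'\in\mathcal V$. So $X$ is forward invariant. On $\{|g|\le1\}$, the function $g$ decreases along the flow at a rate bounded away from zero. Stopping the flow on $\{g\le-1\}$ therefore gives a deformation retraction of $X$ onto that set.

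Finally, let $v^0\in\mathcal V$ have the smallest first coordinate $l$, and add $v^0-e_1$ to $\mathcal V$. Moving the first coordinate $t$ linearly to $\max\{t,l+1\}$ pushes the new union of boxes into the old one. □

## 3. Restrictions on the Solution Sets

**Theorem 3.1.** ***(Necessary Conditions)*** *For every problem* (2.1)*, the following assertions hold.*

(a) *The weak frontier is homeomorphic to a nonempty compact subset of $\mathbb R^{m-1}$, and $E^w$ has the same shape as the weak frontier.*

(b) *If $K$ and $\Delta$ are semialgebraic, then $E\simeq f(E)$ and $E^w\simeq f(E^w)$. Each of these sets is homotopy equivalent to a nonempty compact polyhedron in $\mathbb R^{m-1}$.*

(c) *If $K$ is an orthant, or all the criteria are affine, then $E^w$ has the shape of a point.*

*Proof.* (a) Fix $v\in\operatorname{int}K$. No two points of $f(E^w)$ differ by a nonzero multiple of $v$. So the projection along $v$ embeds this compact set, which is nonempty by (2.2), in $\mathbb R^{m-1}$. On $\Delta$, the equation $f(x)=y$ is equivalent to a linear system. Hence $f:E^w\to f(E^w)$ has compact convex fibers, and (T1) applies.

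(b) All four sets are semialgebraic, and (T2) gives $E^w\simeq f(E^w)$. It also shows that $f:\Delta\cap f^{-1}(D)\to D$ is a homotopy equivalence for every compact semialgebraic $D\subset f(E)$. Every compact semialgebraic subset of $E$ lies in such a preimage. By (T4), the path components and homotopy groups of $E$ and $f(E)$ are the direct limits of those of their compact semialgebraic subsets. So $f:E\to f(E)$ is a weak homotopy equivalence, and hence a homotopy equivalence by (T4) and Whitehead's theorem. The last assertion follows by projecting along $v$ and using (T4).

(c) If $K$ is an orthant, we may change the signs of some criteria and assume that $K=\mathbb R^m_+$. In both cases, let $S(\xi)$ be the set of $x\in\Delta$ satisfying
$$\sum_{i=1}^m\xi_i\big\langle(b_i^Tx+\beta_i)a_i-(a_i^Tx+\alpha_i)b_i,\;x'-x\big\rangle\ge0\qquad\forall x'\in\Delta .$$
By the proof of [9, Theorem 4.2], the sets $S(\xi)$, $\xi\in\Lambda$, are nonempty and convex, and their union is $E^w$. The graph of $S$ is compact. Since the inequality is linear in $\xi$, both projections of the graph, onto $\Lambda$ and onto $E^w$, have convex fibers. Now apply (T1) twice. □

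## 4. Realization of the Solution Sets

The basic effect is visible in one variable.

**Example 4.1.** Let $K=\{y\in\mathbb R^2:y_1\ge y_2\ge0\}$, $\Delta=[0,1]$ and $f(x)=\big(\frac{2x}{1+x},x\big)$. The points $f(0)=0$ and $f(1)=(1,1)$ lie on a boundary ray of $K$. The denominator bends the arc between them into $\operatorname{int}K$. Hence $E^w=\{0,1\}$ and $E=\{0\}$.

Until the end of the proof of Theorem 4.2, $K$ is not an orthant and $\xi$ is given by Lemma 2.1. After permuting the coordinates, changing a sign and scaling $\xi$, we may assume that
$$K\cap\xi^\perp=\mathbb R_+\zeta,\qquad\zeta=(1,z),\qquad\xi=(\xi_1,\eta_0),\qquad\|\eta_0\|=1 .$$
Put $\sigma=\operatorname{sign}\xi_1$, so that $\langle\eta_0,-\sigma z\rangle=|\xi_1|>0$. Fix $c>0$ with
$$c(\|z\|+2)^2\le\tfrac12\min\{1,|\xi_1|\}.\tag{4.1}$$

Let $N\ge1$ be an integer, and let
$$\varepsilon=\frac{c}{2N^2},\qquad0<\delta\le\frac{c\varepsilon}{10}.\tag{4.2}$$
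A *tube* is a set
$$Y=\{(t,tz+w):0\le t\le N,\ w\in W_t\},$$
where the sets $W_t\subset\mathbb R^{m-1}$ are nonempty, compact and convex, and $W_s\subset W_t+\delta|s-t|\bar B$ for all $s,t$. A point of $Y$ is called *inner* if $t>0$ and $w\in\operatorname{int}W_t$.

Comparison of support functions gives, for a closed convex set $W$,
$$w+2r\bar B\subset W+r\bar B\ \Longrightarrow\ w+r\bar B\subset W.\tag{4.3}$$
Choose $\kappa\in\operatorname{int}K$ with $\kappa_1>0$. If $y$ is inner, then (2.2) is not needed to dominate it: by (4.3), $y-s\kappa\in Y$ for small $s>0$. Thus *no inner point belongs to $\operatorname{WMin}Y$.*

**Lemma 4.1.** *Let $Y$ be a tube. Let $G$ be a nonempty compact set of triples $(t,q,w)$, with $t\in[0,N]$ and $w\in W_t$, such that*
$$w-s\sigma z+cs\bar B\subset W_t\qquad\text{whenever }(t,q,w)\in G,\ t>0,\ 0\le s\le c.\tag{4.4}$$
*Assume one of the following:*

(i) *$q=t$ on $G$, and the support function of $W_t$ at each unit vector has a second derivative in $t$ bounded by $\delta$;*

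(ii) *$q\in\{0,\dots,N-1\}$ and $q\le t\le q+1$ on $G$, and the slabs $Y\cap\{l\le t\le l+1\}$, $l=0,\dots,N-1$, are convex.*

*To each triple, associate $p=1+\sigma\varepsilon q$, the point $y=(t,tz+w)$, and its lift $x=(pt,p,tz+w)\in\mathbb R^{m+1}$. Let $S$ be the set of the points $y$, let $\Delta$ be the convex hull of the lifts, and put*
$$f(x)=(x_1/x_2,\;x_3,\dots,x_{m+1}).\tag{4.5}$$
*Let $x=\sum_j\mu_jx^j$ be a convex combination of lifts with all $\mu_j>0$. If all the $t_j$ are equal, or all the $q_j$ are equal, then $f(x)=\sum_j\mu_jy^j\in Y$. Otherwise $f(x)$ is an inner point of $Y$. If moreover $\operatorname{Min}Y\subset S$, then*
$$f(E)=\operatorname{Min}Y,\qquad f(E^w)=f(\Delta)\cap\operatorname{WMin}Y.\tag{4.6}$$

*Proof.* The set $\Delta$ is compact, and $\frac12\le x_2\le\frac32$ on it. A bar will denote the average with weights $\mu_j$. Consider the covariance
$$\lambda=\overline{qt}-\bar q\,\bar t=\tfrac12\sum_{j,k}\mu_j\mu_k(q_j-q_k)(t_j-t_k).$$
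All terms of the sum are nonnegative. So $0\le\lambda\le N\bar t$, and $\lambda=0$ exactly when all the $t_j$ or all the $q_j$ are equal.

We first show that, for arbitrary $u_j\in W_{t_j}$,
$$\operatorname{dist}(\bar u,W_{\bar t})\le2\delta\lambda.\tag{4.7}$$
Under (i), this follows from Taylor's formula at $\bar t$ for the support functions. Under (ii), choose $l$ with $\bar t\in[l,l+1]\subset[0,N]$, and let $t_j'$ be the point of $[l,l+1]$ nearest to $t_j$. Then
$$\lambda=\sum_j\mu_j(q_j-l)(t_j-\bar t)\ge\sum_j\mu_j|t_j-t_j'|.$$
Choose $u_j'\in W_{t_j'}$ with $\|u_j'-u_j\|\le\delta|t_j-t_j'|$. Convexity of the slab gives $\overline{u'}\in W_{\overline{t'}}$. Since $\|\overline{u'}-\bar u\|\le\delta\lambda$ and $|\overline{t'}-\bar t|\le\lambda$, we obtain (4.7).

Put $d=\varepsilon\lambda/\bar p$ and $\tau=\overline{pt}/\bar p=\bar t+\sigma d$. Then
$$f(x)=\big(\tau,\ \tau z+(\bar w-\sigma dz)\big).$$
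If $\lambda=0$, this is $\sum_j\mu_jy^j$, and it lies in $Y$ by (4.7).

Let $\lambda>0$. Then $\bar t>0$ and $0<\tau\le N$. The numbers $s_j=dt_j/\bar t$ have average $d$, vanish when $t_j=0$, and are at most $2\varepsilon N^2=c$. For any $b\in\bar B$, condition (4.4) allows us to apply (4.7) to $u_j=w_j-s_j\sigma z+cs_jb$. As $\lambda\le2d/\varepsilon$, we get
$$\operatorname{dist}(\bar w-\sigma dz+cdb,\ W_\tau)\le2\delta\lambda+\delta d\le\frac{5\delta d}{\varepsilon}\le\frac{cd}2 .$$
By (4.3), $\bar w-\sigma dz\in\operatorname{int}W_\tau$. So $f(x)$ is inner.

Finally, if $\operatorname{Min}Y\subset S$, then $\operatorname{Min}Y\subset f(\Delta)\subset Y\subset\operatorname{Min}Y+K$. This gives (4.6). □

Both of our tubes will have the form
$$Y=\{(t,tk+w):0\le t\le N,\ k\in L,\ w\in Z_t\},\tag{4.8}$$
where $L$ and $Z_t$ are compact and convex, $\{1\}\times L\subset K$, and $Z_t$ increases with $t$. Thus $W_t=t(L-z)+Z_t$. We call $Y_0=\{0\}\times Z_0$ the *bottom* of the tube.

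**Lemma 4.2.** (a) *If $Z_0$ and $Z_N$ coincide near $w_0\in Z_0$, then $(0,w_0)$ belongs to $\operatorname{Min}Y$ if and only if it belongs to $\operatorname{Min}Y_0$. The same holds for $\operatorname{WMin}$.*

(b) *If $Z_0=\bar B$, or if $Z_0$ and $K$ are polyhedral, then $\operatorname{Min}Y_0$ and $\operatorname{WMin}Y_0$ are compact and contractible.*

*Proof.* (a) Only the "if" part needs proof. Suppose that $(0,w_0)-(t,tk+w)$ lies in $K$ (resp., $\operatorname{int}K$). Then so does $(0,w_0-w)$. The points of the segment $[w_0,w]\subset Z_N$ close to $w_0$ belong to $Z_0$. In the weak case, this contradicts $(0,w_0)\in\operatorname{WMin}Y_0$. In the other case, it forces $w=w_0$, and then $t=0$ because $K$ is pointed.

(b) Let $Z_0=\bar B$ and $K_0=\{w:(0,w)\in K\}$. If $K_0=\{0\}$, then $\operatorname{Min}Y_0=Y_0$. Otherwise
$$\operatorname{Min}Y_0=\{(0,-\eta):\eta\in K_0^*,\ \|\eta\|=1\},$$
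and the normalized segments from $\eta$ to a unit vector of $\operatorname{int}K_0^*$ contract this set. The set $\operatorname{WMin}Y_0$ equals $\operatorname{Min}Y_0$ if $\operatorname{int}K$ meets $\{t=0\}$, and it equals $Y_0$ otherwise.

In the polyhedral case, the two sets are the unions of the faces on which the elements of $\operatorname{ri}\Lambda$ and $\Lambda$, respectively, attain their minima [18, Chapter 4]. As there are finitely many faces, $\operatorname{ri}\Lambda$ can be replaced by a polytope contained in it. In each case the graph of the minimizer map is compact and semialgebraic, and its two projections have convex fibers. So (T2) applies. □

**Theorem 4.1.** ***(Realization for Arbitrary Cones)*** *Suppose that $K$ is not an orthant. Let $A\subset\mathbb R^{m-1}$ be a nonempty compact set, and let $P\subset\mathbb R^{m-1}$ be a nonempty compact polyhedron. Then there is a problem* (2.1) *with $n=m+1$, one fractional criterion and $m-1$ linear criteria, such that $E^w$ has the shape of $A$ and $E\simeq P$. If $K$ and $A$ are semialgebraic, then $\Delta$ can be chosen semialgebraic, and $E^w\simeq A$.*

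*Proof.* STEP 1: *Construction of the tube.* Apply Lemma 2.2 with $Q=(0,1]\times(0,2)^{m-2}$. After a lattice translation, there are integers $N,R$ such that
$$X:=\mathcal V+Q=\bigcup_{l=0}^{N-2}(l,l+1]\times V_l\simeq P,$$
where the sets $V_l\subset[1,R-1]^{m-2}$ are open and $V_0$ is an open cube. With $\chi(s)=(s(1-s))_+^3$, define the $C^2$ function
$$\rho(t,u)=\sum_{v\in\mathcal V}\chi(t-v_1)\prod_{j=1}^{m-2}\chi\Big(\frac{u_j-v_{j+1}}2\Big).$$

Since $\zeta_1=1$, there is $c_0>0$ with $\langle\xi,\kappa\rangle\ge2c_0\|\kappa\|$ for all $\kappa\in K$ with $\kappa_1\le0$. Choose $\delta<c_0$ satisfying (4.2), and put
$$L=\{k:(1,k)\in K,\ \|k-z\|\le\delta/2\}.$$
For a unit vector $\eta\in\mathbb R^{m-1}$, let $\varphi(\eta)$ be the minimum of $\langle\eta,\cdot\rangle$ on $L$, let $F_\eta$ be the set of minimizers, and put $\xi(\eta)=(-\varphi(\eta),\eta)$. We have $F_{\eta_0}=\{z\}$ and $\xi(\eta_0)=\xi$. For $\eta$ near $\eta_0$, the set $F_\eta$ lies in the open ball of radius $\delta/2$ about $z$. By convexity, $\varphi(\eta)$ is then the minimum over all $k$ with $(1,k)\in K$. Hence $\eta_0$ has a closed neighborhood $\Omega$ in the unit sphere such that, for $\eta\in\Omega$,
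$$\xi(\eta)\in K^*,\qquad\langle\xi(\eta),\kappa\rangle\ge c_0\|\kappa\|\ \ (\kappa\in K,\ \kappa_1\le0),\qquad\langle\eta,-\sigma z\rangle\ge\tfrac12|\xi_1|.\tag{4.9}$$

We take for $\Omega$ the central projection of a small cube in the tangent plane, and so identify it with $[0,R]^{m-2}$. Extend $\rho(t,\cdot)$ by zero to the whole sphere. For $\gamma>0$, set
$$H(t,\eta)=1+\gamma\int_0^t\rho(s,\eta)\,ds,\qquad Z_t=\{w:\langle\eta,w\rangle\ge-H(t,\eta)\text{ for all unit }\eta\}.$$
Then $Z_0=\bar B$, the sets $Z_t$ increase, and for $t>0$,
$$(t,\eta)\in X\iff H(s,\eta)<H(t,\eta)\quad\forall s\in[0,t).\tag{4.10}$$

Choose $\gamma$ so small that $\gamma\rho\le\delta/2$, $\gamma|\partial_t\rho|\le\delta$, and the positively homogeneous extension of $H(t,\cdot)-\frac12$ is convex for every $t$. The last condition holds for small $\gamma$ because this function is $C^2$-close to $\frac12$ on the sphere.

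Now $Z_t$ has the differentiable support function $\eta\mapsto H(t,-\eta)$, so it is strictly convex. The unique minimizer $w(t,\eta)$ of $\langle\eta,\cdot\rangle$ on $Z_t$ depends continuously on $(t,\eta)$. Also, $\frac12\bar B$ is a Minkowski summand of $Z_t$, so
$$w(t,\eta)+\tfrac12\eta+\tfrac12\bar B\subset Z_t.\tag{4.11}$$
In particular, every boundary point of $Z_t$ or of $tL+Z_t$ has a unique inner unit normal. Formula (4.8) defines a tube $Y$ whose support functions satisfy the bound in Lemma 4.1(i).

Put $\Gamma=\{(\eta,k):\eta\in\Omega,\ k\in F_\eta\}$ and
$$y(t,\eta,k)=(t,\ tk+w(t,\eta))\qquad(0\le t\le N,\ (\eta,k)\in\Gamma).$$
For fixed $t>0$, this parametrizes homeomorphically the boundary points of $tL+Z_t$ with inner normal in $\Omega$. Thus the part of $\Gamma$ over the interior of $\Omega$ is an $(m-2)$-manifold, and $y$ embeds $(0,N]\times\Gamma$. The map
$$\pi:\ y(t,\eta,k)\mapsto(t,\eta)$$
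is well defined and continuous on a compact set, and its fibers are convex.

STEP 2: *The efficient points of $Y$.* Fix $\hat y=y(t,\eta,k)$. The function $g(y)=\langle\xi(\eta),y\rangle+H(y_1,\eta)$ is nonnegative on $Y$ and vanishes at $\hat y$. If $\hat y-\kappa\in Y$ with $\kappa\in K\setminus\{0\}$, then
$$0\ge g(\hat y)-g(\hat y-\kappa)=\langle\xi(\eta),\kappa\rangle+\big[H(t,\eta)-H(t-\kappa_1,\eta)\big].$$
For $\kappa_1\le0$, the right-hand side is at least $(c_0-\delta)\|\kappa\|>0$. So $0<\kappa_1\le t$. Both terms are then nonnegative, and hence both vanish. It follows that $\hat y\in\operatorname{WMin}Y$. By (4.10), it also follows that $\hat y\in\operatorname{Min}Y$ if $t=0$ or $(t,\eta)\in X$.

Conversely, let $\hat y=(t,tk+w)\in\operatorname{Min}Y$ with $t>0$, $k\in L$ and $w\in Z_t$. As $\hat y$ is not inner, $w=w(t,\eta)$ for some unit vector $\eta$. If $H(s,\eta)=H(t,\eta)$ for some $s<t$, then $w=w(s,\eta)\in Z_s$ by uniqueness of the minimizer. This gives $\hat y-(t-s)(1,k)\in Y$, which is impossible. So $(t,\eta)\in X$.

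If $k\notin F_\eta$, take $k'\in F_\eta$ and write
$$tk+w=t\big(k+s(k'-k)\big)+\big(w+st(k-k')\big).$$
For small $s>0$, the last summand lies in $\operatorname{int}Z_t$ by (4.11), so $\hat y$ would be inner. Hence $k\in F_\eta$.

The bottom points $(0,-\eta)$ with $\eta\in\Omega$ belong to $\operatorname{Min}Y$, as shown above. Lemma 4.2(a) applies to all the other bottom points. Therefore
$$\operatorname{Min}Y=\operatorname{Min}Y_0\cup\pi^{-1}(X),\qquad Y_0\cap\operatorname{WMin}Y=\operatorname{WMin}Y_0.\tag{4.12}$$

STEP 3: *The optimization problem.* Place a similar copy $A'$ of $A$ in $[N-1,N]\times\Omega$ so that exactly one of its points, say $a$, has $t=N-1$. This is possible because a point of $A$ of largest norm is the unique minimizer on $A$ of a nonzero linear function. Put
$$S=Y_0\ \cup\ \pi^{-1}([0,N-1]\times\Omega)\ \cup\ \pi^{-1}(A'),$$
and let $G$ be the corresponding set of triples with $q=t$. For $\eta\in\Omega$, $b\in\bar B$ and $0\le s\le c$, (4.1) and (4.9) give
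$$s\|-\sigma z+cb\|^2\le\langle\eta,-\sigma z+cb\rangle .$$
Together with (4.11), this yields (4.4). Let $\Delta$ and $f$ be as in Lemma 4.1. Since $\operatorname{Min}Y\subset S$, (4.6) holds.

Every $x\in E^w$ is a combination of lifts with a common value of $t$. So $x$ is the lift of $f(x)$, and $f$ is a homeomorphism of $E^w$ onto its image. If $t>0$, the normals $\eta$ occurring in the combination must coincide, since otherwise strict convexity of $Z_t$ makes $f(x)$ inner. As $F_\eta$ and $Y_0$ are convex, $f(x)\in S$ in all cases. By Step 2,
$$f(E^w)=C\cup\pi^{-1}(A'),\qquad\text{where }\ C=\operatorname{WMin}Y_0\cup\pi^{-1}([0,N-1]\times\Omega).$$

STEP 4: *The shape of $E^w$.* The homotopy
$$y(t,\eta,k)\mapsto y((1-s)t,\eta,k)\qquad(0\le s\le1),\tag{4.13}$$
extended by the identity on the bottom, retracts $C$ onto $\operatorname{WMin}Y_0$. So $C$ is contractible by Lemma 4.2(b). Send $C$ to $a$, and use $\pi$ on $\pi^{-1}(A')$. These two maps agree on the intersection of their closed domains, and they define a cell-like map of $f(E^w)$ onto $A'$. By (T1), $E^w$ has the shape of $A$.

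STEP 5: *The homotopy type of $E$.* Let $U=\operatorname{int}X$. It consists of the sets $(l,l+1)\times V_l$ and $\{l+1\}\times(V_l\cap V_{l+1})$. For $(t,\eta)\in(l,l+1]\times V_l$, put $r=(t-l)/2$. Then $(t'-s,\eta')\in U$ whenever $(t',\eta')\in X$, $\eta'\in V_l$, $|t'-t|<r$ and $0<s<r$. A partition of unity therefore gives a continuous function $h>0$ on $X$ such that
$$(t-s,\eta)\in U\qquad\text{for all }(t,\eta)\in X,\ 0<s\le h(t,\eta).$$
Decreasing $t$ by $h(t,\eta)$ pushes $X$ into $U$. With $k$ kept fixed, it also pushes $\pi^{-1}(X)$ into $\pi^{-1}(U)$. Since $\pi^{-1}(U)$ and $U$ are manifolds, (T2) gives
$$\pi^{-1}(X)\simeq\pi^{-1}(U)\simeq U\simeq X\simeq P.$$

Cover $\operatorname{Min}Y$ by its relatively open subsets $O_1=\{t<1\}$ and $O_2=\{t>0\}=\pi^{-1}(X)$. The homotopy (4.13) retracts $O_1$ onto the contractible set $\operatorname{Min}Y_0$. The intersection $O_1\cap O_2=\pi^{-1}((0,1)\times V_0)$ is contractible by (T2). Hence $E\simeq\operatorname{Min}Y\simeq P$ by (T3).

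If $K$ and $A$ are semialgebraic, then so are $L$, $H$, $S$ and $\Delta$. In Step 4 we may then use (T2) in place of (T1). □

The constraint set just constructed is curved in general. For polyhedral cones, alternative (ii) of Lemma 4.1 lets us use polytopes.

**Theorem 4.2.** ***(Realization with Polyhedral Data)*** *Suppose that $K$ is polyhedral and is not an orthant. Let $A,P\subset\mathbb R^{m-1}$ be nonempty compact polyhedra. Then there is a problem* (2.1) *on a polytope $\Delta\subset\mathbb R^{m+1}$, with one fractional criterion and $m-1$ linear criteria, such that $E^w\simeq A$ and $E\simeq P$.*

*Proof.* Write $y=(t,\ tz+u+r\eta_0)$ with $u\in\eta_0^\perp\cong\mathbb R^{m-2}$, and use $(t,u,r)$ as coordinates. Then $r=\langle\xi,y\rangle$ and $\zeta=(1,0,0)$. Every generator of $K$ outside $\mathbb R_+\zeta$ has $r>0$. So there is $c_1>0$ with
$$\|u\|+(-t)_+\le c_1r\qquad\text{on }K.\tag{4.14}$$

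STEP 1: *Construction of the tube.* Lemma 2.2 and lattice translations give integers $N_1<N$ and $R$, and sets
$$X=\bigcup_{l=0}^{N_1-1}(l,l+1]\times D_l\simeq P,\qquad T=\bigcup_{l=N_1}^{N-1}[l,l+1]\times D_l\simeq A.$$
Here each $D_l\subset[2,R-2]^{m-2}$ is a union of closed unit lattice cubes, and $D_0$ and $D_{N_1}$ are single cubes. Put $D=[1,R-1]^{m-2}$. For $l<N_1$, let
$$\rho_l(u)=\big(1-3\operatorname{dist}_\infty(u,D_l)\big)_+,$$
with $\rho_l=0$ if $D_l$ is empty.

The hyperplanes $2u_j\in\mathbb Z$ and $u_j\pm u_k\in\mathbb Z$ $(j\ne k)$ cut the lattice cubes into their barycentric subdivision. Let $\psi_1$ be the sum of the distances to those hyperplanes that meet $[0,R]^{m-2}$. Every piecewise linear function is a difference of convex piecewise linear functions. So there is a convex piecewise linear $\psi_2$ such that $\psi_2-\sum_{j<l}\rho_j$ is convex for all $l\le N_1$. Define
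$$\psi(t,u)=\gamma\Big(\psi_1(u)+\psi_2(u)-\sum_{l<N_1}\min\{\rho_l(u),(t-l)_+\}\Big).$$
This function is nonincreasing in $t$. For $l\le t\le l+1\le N_1$,
$$\psi/\gamma-\psi_1=\max\Big\{\psi_2-\sum_{j\le l}\rho_j,\ \ \psi_2-\sum_{j<l}\rho_j-(t-l)\Big\},$$
while $\psi$ does not depend on $t$ for $t\ge N_1$. Thus $\psi-\gamma\psi_1$ is convex on every slab.

Choose $\delta\le1/(2c_1)$ satisfying (4.2). Then choose $\gamma>0$ so small that $\psi$ is $\delta$-Lipschitz and $|\psi|\le\frac12$ on $[0,N]\times[0,R]^{m-2}$. Let $Y$ be the tube (4.8) with $L=\{z\}$ and
$$Z_t=\{u+r\eta_0:u\in[0,R]^{m-2},\ \psi(t,u)\le r\le1\}.$$
Its slabs are convex. For a set $M$ of pairs $(t,u)$, write $\operatorname{gr}M$ for the graph of $\psi$ over $M$.

STEP 2: *The efficient points of $Y$.* The function $g=r-\psi(t,u)$ is nonnegative on $Y$. If $y$ and $y-\kappa$ lie in $Y$ and $\kappa\in K$, then (4.14) gives
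$$g(y)-g(y-\kappa)\ge\tfrac12\langle\xi,\kappa\rangle .$$
For $y$ on the graph, this forces $\kappa\in\mathbb R_+\zeta$. Hence the graph lies in $\operatorname{WMin}Y$. A graph point lies in $\operatorname{Min}Y$ exactly when $\psi(s,u)>\psi(t,u)$ for all $s\in[0,t)$.

A point $y$ above the graph with $t>0$ is not in $\operatorname{Min}Y$, because $y-s\zeta\in Y$ for small $s>0$. Lemma 4.2(a) applies to the bottom points above the graph. So $Y_0\cap\operatorname{WMin}Y=\operatorname{WMin}Y_0$, and
$$\operatorname{Min}Y=\operatorname{Min}Y_0\cup\operatorname{gr}X^+,\qquad X^+=\bigcup_{l<N_1}\{(t,u):0<t-l\le\rho_l(u)\}.$$

Let $\omega:\mathbb R\to\mathbb R$ be the continuous map that sends $[j-\frac13,j+\frac13]$ to $j$ for each integer $j$ and is affine in between. Move every coordinate $u_j$ linearly to $\omega(u_j)$. If the $\ell^\infty$-distance from $u$ to a lattice cube is less than $\frac13$, then this distance does not increase, and it ends at zero. So this motion pushes $X^+$ into $X$.

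The part of $\operatorname{Min}Y$ with $t<1$ retracts along the graph onto $\operatorname{Min}Y_0$. The part with $0<t<1$ is the graph over a convex set, because $D_0$ is a cube. By Lemma 4.2(b) and (T3), $\operatorname{Min}Y\simeq X^+\simeq P$.

STEP 3: *The optimization problem.* Put $S_l=\operatorname{gr}([l,l+1]\times D)$ for $l<N_1$ and $S_l=\operatorname{gr}([l,l+1]\times D_l)$ for $l\ge N_1$. Add $Y_0$ to $S_0$. Form $G$ by giving the points of $S_l$ the label $q=l$; a point may receive two labels.

A displacement $s(-\sigma z+cb)$, with $0\le s\le c$ and $b\in\bar B$, has length at most $\frac12$. It increases $r$ by at least $s(|\xi_1|-c)$ and changes $\psi$ by at most $cs(\|z\|+1)$. So (4.1) implies (4.4). Let $\Delta$ and $f$ be as in Lemma 4.1. Each $S_l$ is a compact polyhedron on which the lift is affine, so $\Delta$ is a polytope. Since $\operatorname{Min}Y\subset S=\bigcup_lS_l$, (4.6) and Theorem 3.1(b) give $E\simeq P$.

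STEP 4: *The weak frontier.* Let $y=(t,u,r)\in f(E^w)$ with $t>0$. By Lemma 4.1, $y$ is a convex combination, with positive coefficients, of points $y^j\in S$ that lie in one $S_l$ or have a common value of $t$. At least one of them is a graph point with $u^j\in D$. So $u\in(0,R)^{m-2}$ and $r<1$. As $y$ is not inner, it lies on the graph.

Equality must therefore hold in Jensen's inequality for $\psi$ on the slab, and hence for $\psi_1$. This puts all the $u^j$ in one simplex of the barycentric subdivision. Such a simplex meets a union of lattice cubes in a single face, if at all. Consequently, *every union of lattice cubes that contains all the $u^j$ also contains $u$.* In particular, $y\in\operatorname{gr}T$ if $t>N_1$. Thus
$$f(E^w)=C\cup\operatorname{gr}T,\qquad C=f(E^w)\cap\{t\le N_1\}.$$

For $y\in C$ with $t>0$, the arc $\operatorname{gr}([0,t]\times\{u\})$ lies in $C$. This is clear if $u\in D$. If $u\notin D$, then $y\in\operatorname{conv}S_0$ and $\psi(\cdot,u)$ is constant, so the arc is a segment in $\operatorname{conv}S_0\subset f(\Delta)$. Hence $C$ retracts along these arcs onto $\operatorname{WMin}Y_0$ and is contractible.

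The set $C\cap\operatorname{gr}T=\operatorname{gr}(\{N_1\}\times D_{N_1})$ is contractible too. These compact semialgebraic sets can be triangulated simultaneously, so $f(E^w)\simeq T\simeq A$. Theorem 3.1(b) completes the proof. □

When all the criteria may be fractional, many cones allow us to prescribe $E^w$ up to homeomorphism.

**Theorem 4.3.** ***(Realization up to Homeomorphism)*** *Suppose that $K^*$ has an extreme ray spanned by a vector without zero coordinates. Then every nonempty compact set $A\subset\mathbb R^{m-1}$ is homeomorphic to both $E^w$ and $f(E^w)$ for some problem* (2.1) *with $n=2m$.*

*Proof.* By Straszewicz's theorem [16, Theorem 18.6], $\Lambda$ has an exposed point $\xi$ without zero coordinates. So there is a unit vector $\zeta\in K$ with $\Lambda\cap\zeta^\perp=\{\xi\}$. We claim that, for some $r\in(0,1)$,
$$k+d\in\operatorname{int}K\quad\text{whenever }k\in K,\ \|k-\zeta\|\le r,\ 0<\|d\|\le r,\ \xi_id_i\ge0\ \forall i.\tag{4.15}$$
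Otherwise there are such vectors $k^\nu\to\zeta$ and $d^\nu\to0$, and elements $\xi^\nu\in\Lambda$ with $\langle\xi^\nu,k^\nu+d^\nu\rangle\le0$. Then $\xi^\nu\to\xi$, so eventually $\langle\xi^\nu,d^\nu\rangle>0$. This contradicts $\langle\xi^\nu,k^\nu\rangle\ge0$.

Take a compact convex base of $K$ through $\zeta$. Let $D$ be a closed topological $(m-2)$-ball in its relative boundary, within distance $r$ of $\zeta$. The set $\{tk:0\le t\le1,\ k\in D\}\subset\partial K$ is a topological $(m-1)$-ball with $0$ on its boundary. Since $A$ lies in a closed ball whose boundary it meets, this set contains a homeomorphic copy $S$ of $A$ with $0\in S$.

Put $\varepsilon=r/8$ and $p_i(y)=1+\varepsilon\operatorname{sign}(\xi_i)y_i$, so that $p_i\ge\frac12$ on $S$. Let $\Delta$ be the convex hull of the lifts
$$\big(p_1(y)y_1,\dots,p_m(y)y_m,\ p_1(y),\dots,p_m(y)\big)\qquad(y\in S),$$
and let $f_i(x)=x_i/x_{m+i}$. If $x$ is a convex combination of the lifts of points $y^j=t_jk^j$ with weights $\mu_j>0$, then
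$$f(x)=\bar y+d,\qquad d_i=\frac{\varepsilon\operatorname{sign}(\xi_i)}{\bar p_i}\sum_j\mu_j(y_i^j-\bar y_i)^2 .$$
Here $\|d\|\le2\varepsilon\sum_j\mu_j\|y^j\|^2\le r\bar t$, and $\bar y=\bar tk$ for some $k\in\operatorname{conv}D$. Unless all the $y^j$ coincide, we have $d\ne0$, and (4.15) gives $f(x)\in\operatorname{int}K$.

Thus $0\in f(\Delta)\subset K$, and so $\operatorname{WMin}f(\Delta)=f(\Delta)\cap\partial K=S$. The set $E^w$ consists exactly of the lifts of the points of $S$. □

**Remark 4.1.** The hypothesis of Theorem 4.3 holds for the Lorentz cone. It holds for the cone of positive semidefinite matrices of order at least two, with the entries on and above the diagonal as coordinates. It also holds whenever $\mathbb R^m_+\setminus\{0\}\subset\operatorname{int}K$, which includes the enlarged Pareto cones used to bound trade-offs.

Combining Theorem 3.1 with Theorems 4.1–4.3 gives the announced classification.

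**Theorem 4.4.** ***(Classification)*** *Fix $K$, and let $n$, $f$ and the compact convex set $\Delta$ vary in* (2.1).

(a) *If $K$ is an orthant, then $E^w$ always has the shape of a point. Otherwise, the shapes of the sets $E^w$ are exactly those of the nonempty compact subsets of $\mathbb R^{m-1}$.*

(b) *Let $K$ be semialgebraic and not an orthant, and restrict $\Delta$ to semialgebraic sets. Two homotopy types occur simultaneously for $E$ and $E^w$ if and only if each is that of a nonempty compact polyhedron in $\mathbb R^{m-1}$. If $K$ is moreover polyhedral, the same holds with $\Delta$ restricted to polytopes.*

(c) *Under the hypothesis of Theorem 4.3, the weak frontiers are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb R^{m-1}$.*

**Example 4.2.** Let $K=K'\times\mathbb R^{m-2}_+$, where $K'$ is the cone of Example 4.1. Only two criteria are coupled. Nevertheless, $E^w$ can have uncountably many components for $m=2$, the shape of the Sierpiński carpet for $m=3$, and the shape of the dyadic solenoid for $m=4$. For $m=5$, there is a problem on a polytope in $\mathbb R^6$ for which $E$ is homotopy equivalent to the real projective plane and $E^w$ to the three-dimensional sphere.

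## 5. Conclusions and Topics for Further Investigations

For compact convex constraint sets, we have determined the shapes of the weakly efficient solution sets for every closed convex pointed and solid ordering cone. Outside the orthants, a single fractional criterion produces all the shapes allowed by the dimension. By Theorem 3.1(c), that criterion is indispensable. For the efficient solution set, our classification covers semialgebraic data and cones other than orthants.

The following questions are not settled here.

**Question 1.** *For which cones does the conclusion of Theorem 4.3 hold? In particular, is its hypothesis necessary?*

**Question 2.** *Does Theorem 4.2 extend to nonpolyhedral cones, such as the Lorentz cone?*

**Question 3.** *In Theorems 4.1 and 4.2, the inclusion of $E$ in $E^w$ is null-homotopic. Which maps between compact polyhedra occur, up to homotopy, as this inclusion?*
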